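# Optimal Horizon Dependence of Value Function Approximation in Opt-Out Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much linear value function approximation can cost a player in an opt-out game, the simultaneous-move version of optimal stopping. Let $H=1/(1-\gamma)$ be the effective horizon and let $\epsilon$ bound the weighted $L_2$ error of the best fit to the continuation value. The known analysis gives a loss of order $H^{3/2}\epsilon$, later reduced to $H\epsilon$ for a single player. We show that the usual temporal difference fixed point, lowered by a constant margin, yields a policy that loses $O(H^{3/4}\epsilon)$ against any opponent. We then give a method based on whole trajectories that loses $O(H^{1/2}\epsilon)$. When states are seen through their features, the first rate is optimal for learning from transitions and the second is optimal for learning from trajectories. If no bound $\epsilon$ is available to the learner, the optimal rate is $H\epsilon$.

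## 1 Introduction

Stopping problems are among the few control problems in which linear value function approximation is stable for every choice of basis functions (Tsitsiklis & Van Roy, 1999). Lagoudakis and Parr (2002) extended this property to *opt-out games*, where two players ride an uncontrolled Markov chain and their simultaneous actions decide when and how play ends. Their Theorem 5.2 states that the minimax stopping operator is a non-expansion in every weighted $L_2$ norm, so that the convergence results and error bounds of optimal stopping carry over.

Those bounds place the fixed point within $\epsilon/\sqrt{1-\gamma^2}$ of the truth. They limit the loss of the resulting policy to $2\epsilon/((1-\gamma)\sqrt{1-\gamma^2})$, which is of order $H^{3/2}\epsilon$. For a single player, Van Roy (2010) reduced the loss to order $H\epsilon$. This is the best earlier guarantee we know for such policies. A factor of order $\sqrt H$ appears in the analysis of martingale duality by Desai, Farias and Moallemi (2012), but it concerns an upper estimate of the value and not a policy. Optimal approximation factors have also been found for policy evaluation (Mou, Pananjady & Wainwright, 2023; Amortila, Jiang & Szepesvári, 2023).

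We find the optimal order of the loss for opt-out games. The loss is measured against a best-responding opponent who sees the true state, with the initial state drawn from the stationary distribution. The answer depends on what the learner is given.

| Learner is given | Loss achieved | Lower bound |
|---|---|---|
| trajectories and $\epsilon$ | $32H^{1/2}\epsilon$ | $\Omega(H^{1/2}\epsilon)$ |
| transitions and $\epsilon$ | $3.5H^{3/4}\epsilon$ | $\Omega(H^{3/4}\epsilon)$ |
| either kind of data, without $\epsilon$ | $(H+2H^{3/4})\epsilon$ | $\Omega(H\epsilon)$ |

The upper bounds do not depend on the payoffs, the mixing time, or the number of states, actions or features. The second requires no change to the learning algorithm: the agent subtracts a constant from the learned values before solving its linear program. For reversible chains this already gives $3H^{1/2}\epsilon$. The method behind the first bound needs few samples, but we do not know how to run it in time polynomial in the number of features.

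## 2 Opt-Out Games

Let $P$ be an irreducible, aperiodic transition matrix on a finite set $\mathcal S$, with stationary distribution $\rho$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. We write $\rho f$ for the mean of $f$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\rho)$. Jensen's inequality gives $\|Pf\|\le\|f\|$. Throughout, $X_0,X_1,\dots$ is the chain started from $\rho$. It keeps running after the game ends.

In state $s$ the agent and the opponent simultaneously pick actions $a$ and $o$ from finite sets. With probability $P_h(s,a,o)$ the game ends and the agent receives $R_h(s,a,o)$. Otherwise the agent receives $R_c(s)$ and the chain moves on. Rewards are discounted by $\gamma$ and paid by the opponent.

If continuing is worth $q$, the players face the matrix
$$U(s,a,o;q)=P_h(s,a,o)R_h(s,a,o)+(1-P_h(s,a,o))\,q .$$
Call its minimax value $h(s,q)$, and define
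$$(T_hf)(s)=h(s,f(s)),\qquad T_cf=R_c+\gamma Pf,\qquad Gf=f-T_hf .$$
The value $V^*$ and the continuation value $Q^*$ are the unique solution of $V^*=T_hQ^*$ and $Q^*=T_cV^*$. A *minimax policy for $f$* plays, in each state $s$, an optimal mixed action of the matrix $U(s,\cdot,\cdot;f(s))$.

Let $J(\pi,\nu)$ be the expected return when the agent follows $\pi$ and the opponent follows $\nu$. The *loss* of $\pi$ is
$$L(\pi)=\rho V^*-\inf_\nu J(\pi,\nu),$$
where $\nu$ may use the entire history of states and actions. Our results apply to the opponent as well, after changing signs.

Let $\tau\le\infty$ be the time at which the game ends. Substituting $Q^*=R_c+\gamma PV^*$ and telescoping gives, for any two policies,
$$\rho V^*-J(\pi,\nu)=\mathbb E\sum_{t\le\tau}\gamma^t\Big(V^*(X_t)-U\big(X_t,a_t,o_t;Q^*(X_t)\big)\Big).\tag{1}$$

## 3 Approximate Values and Policy Loss

We begin with facts that hold for any approximation architecture. The first is the order property that underlies the non-expansion theorem.

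**Lemma 3.1** *For any $f$ and $g$, the functions $T_hf-T_hg$ and $Gf-Gg$ add up to $f-g$, and each lies between $0$ and $f-g$ at every state.*

This holds because raising $q$ by $c\ge0$ raises each entry of $U$, and hence the minimax value, by an amount in $[0,c]$.

Overestimates and underestimates of $Q^*$ have different effects. An overestimate can cost something at every step, while an underestimate is paid for once, when the game ends. To express this, define
$$N(f)=\sup_\sigma\mathbb E\big[\gamma^\sigma f(X_\sigma)\big].$$
The supremum is over randomized stopping times, and $\sigma=\infty$ contributes zero. The functional $N$ is monotone and subadditive, and $N(\delta)=\delta$ for a constant $\delta\ge0$.

**Lemma 3.2** *If $\pi$ is a minimax policy for $f$, then*
$$L(\pi)\le H\,\rho(Gf-GQ^*)_++N(Q^*-f).$$

**Proof:** Omitting the arguments $s,a,o$, we have
$$V^*-U(Q^*)=\big(T_hf-U(f)\big)+\big(Gf-GQ^*\big)+P_h\,(Q^*-f).$$
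Insert this in Eq. (1). The first term has nonpositive mean under $\pi$ for every opponent action. By stationarity, the second contributes at most $\sum_t\gamma^t\rho(Gf-GQ^*)_+$. Since $P_h$ is the conditional probability of ending at the current step, the third contributes $\mathbb E[\gamma^\tau(Q^*-f)(X_\tau)]\le N(Q^*-f)$. ∎

The next lemma bounds $N$. Part (b) is a Markov chain analogue of Agmon's inequality $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$. Part (c) is a standard energy estimate, related to the maximal inequality of Kipnis and Varadhan (1986).

**Lemma 3.3** *Let $f\ge0$. Then*

*(a) $N(f)^2\le H\|f\|^2$;*

*(b) $N(f)^2\le 2H\,\|f\|\,\|(f-\gamma Pf)_+\|$;*

*(c) if $P$ is reversible, $N(f)^2\le H\langle f,f-\gamma Pf\rangle$.*

**Proof:** For any $\sigma$ we have $(\mathbb E\gamma^\sigma f(X_\sigma))^2\le\mathbb E\gamma^\sigma f(X_\sigma)^2$. Bounding the right side by $\mathbb E\sum_t\gamma^tf(X_t)^2$ proves (a).

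For (b), let $\psi=f^2-\gamma P(f^2)$. Telescoping gives
$$\mathbb E\gamma^\sigma f(X_\sigma)^2=\mathbb E\sum_{t\ge\sigma}\gamma^t\psi(X_t)\le H\rho\,\psi_+ .$$
By Jensen's inequality, $\psi\le f^2-(\gamma Pf)^2\le2f(f-\gamma Pf)$. Now apply the Cauchy–Schwarz inequality.

For (c), the form $\mathcal E(f,g)=\langle f,g-\gamma Pg\rangle$ is an inner product with $\mathcal E(f,f)\ge\|f\|^2/H$. The value function $W$ of the stopping problem defining $N(f)$ satisfies $W=\max(f,\gamma PW)$ and $N(f)=\rho W$. Since $(W-f)(W-\gamma PW)=0$, we have $\mathcal E(W,W)=\mathcal E(f,W)$, and therefore $\mathcal E(W,W)\le\mathcal E(f,f)$. Thus $N(f)^2\le\|W\|^2\le H\mathcal E(f,f)$. ∎

## 4 Learning Methods for Opt-Out Games

Let $\phi(s)\in\mathbb R^k$ be a feature vector, and let $\Pi$ be the orthogonal projection in $L_2(\rho)$ onto the functions $\phi^{\mathsf T}w$. The temporal difference (TD) error of $f$ is
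$$d_t(f)=R_c(X_t)+\gamma(T_hf)(X_{t+1})-f(X_t).$$
Linear TD solves $\mathbb E[\phi(X_0)\,d_0(\widehat Q)]=0$ for $\widehat Q=\phi^{\mathsf T}w$. Equivalently, $\widehat Q=\Pi T_cT_h\widehat Q$. Lagoudakis and Parr apply the operators in the other order, $\widehat V=\Pi T_hT_c\widehat V$. Both maps are contractions with rate $\gamma$, so both fixed points exist and are unique.

To speak of optimality we must say what a learner can see. We adapt the aliased model of Amortila et al. (2023). The *observation* $z(s)$ consists of $\phi(s)$, $R_c(s)$ and the matrices $P_h(s,\cdot,\cdot)$ and $R_h(s,\cdot,\cdot)$. A method is given $\gamma$, a number $\epsilon>0$ with $\|Q^*-\Pi Q^*\|\le\epsilon$, and unlimited data of one of two kinds:

- A *transition method* is given the law of $(z(X_0),z(X_1))$. Linear TD is an example.
- A *trajectory method* is given the law of the whole sequence $(z(X_t))_{t\ge0}$.

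A method is *uninformed* if it does not use $\epsilon$. The output is a policy, which may randomize and may depend on the history of observations and actions. Any randomness in the method is counted as part of the policy. The method has *factor* $C$ if $L(\pi)\le C\epsilon$ for all games with discount $\gamma$, all features, and all valid $\epsilon$.

## 5 Temporal Difference Learning with a Margin

Lemma 3.2 suggests that the agent should act as if continuing were worth slightly less than its estimate. Playing against a slightly lowered value goes back to the work of Everett (1957) on recursive games. Here it gives the following bound for both of the standard fixed points.

**Theorem 5.1** *Assume one of the following:*

*(i) $\widehat Q=\Pi T_cT_h\widehat Q$ and $\|Q^*-\Pi Q^*\|\le\epsilon$;*

*(ii) $\widehat Q=T_c\widehat V$, where $\widehat V=\Pi T_hT_c\widehat V$, and $\|V^*-\Pi V^*\|\le\epsilon$.*

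*For $\delta\ge0$, every minimax policy $\pi$ for $\widehat Q-\delta$ satisfies*
$$L(\pi)\le\delta+H\min\Big(\epsilon,\frac{\epsilon^2}{2\delta}\Big)+2H^{3/4}\epsilon ,$$
*where the minimum is $\epsilon$ if $\delta=0$. If $P$ is reversible, the last term can be replaced by $\sqrt{2H}\,\epsilon$.*

**Proof:** Let $e=\widehat Q-Q^*$ and $v=T_h\widehat Q-V^*$. By Lemma 3.1, $v$ lies between $0$ and $e$. In case (i), put $x=e$ and $x'=\gamma Pv$. In case (ii), put $x=\widehat V-V^*$ and $x'=v$, and note that $e=\gamma Px$. In both cases,
$$\Pi x=\Pi x',\qquad\|x-\Pi x\|\le\epsilon,\qquad|x'|\le\gamma P|x|,\qquad\|x'\|\le\|v\|\le\|e\|\le\|x\| .$$
Also $N(|e|)\le N(|x|)$. In case (ii), this is seen by stopping one step later.

Applying the Pythagorean theorem to both $x$ and $x'$ gives
$$\big(\|x\|^2-\|x'\|^2\big)+\|x'-\Pi x'\|^2=\|x-\Pi x\|^2\le\epsilon^2 .$$
Since $\|x'\|\le\gamma\|x\|$ and $x-x'=(x-\Pi x)-(x'-\Pi x')$, we obtain
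$$\|x\|\le\sqrt H\epsilon,\qquad\|x-x'\|\le2\epsilon,\qquad\|e\|^2-\|v\|^2\le\epsilon^2.\tag{2}$$
The classical analysis uses only the first of these. We use the other two to control the two terms of Lemma 3.2.

*Underestimates.* We have $(|x|-\gamma P|x|)_+\le|x-x'|$, so Lemma 3.3(b) gives
$$N(|x|)^2\le2H\cdot\sqrt H\epsilon\cdot2\epsilon=4H^{3/2}\epsilon^2 .$$
Hence $N(Q^*-\widehat Q+\delta)\le\delta+2H^{3/4}\epsilon$. Moreover,
$$\langle|x|,|x|-\gamma P|x|\rangle\le\langle x,x-x'\rangle=\langle x-\Pi x,x-x'\rangle\le2\epsilon^2 .$$
For reversible $P$, Lemma 3.3(c) therefore gives $N(|x|)\le\sqrt{2H}\epsilon$.

*Overestimates.* Let $y=(G(\widehat Q-\delta)-GQ^*)_+$. Where $y>0$, Lemma 3.1 gives $y\le e-\delta$, $v\ge0$, and $y\le G\widehat Q-GQ^*=e-v$. At such states,
$$e^2-v^2\ge e^2-(e-y)^2=y(2e-y)\ge y^2+2\delta y .$$
The outer inequality also holds where $y=0$. Averaging and using Eq. (2) yields $(\rho y)^2+2\delta\,\rho y\le\epsilon^2$. Thus $\rho y\le\min(\epsilon,\epsilon^2/(2\delta))$, and Lemma 3.2 completes the proof. ∎

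Without a margin, the loss is at most $(H+2H^{3/4})\epsilon$. Any margin between $H^{1/4}\epsilon$ and $H^{3/4}\epsilon$ gives at most $3.5H^{3/4}\epsilon$, so a rough estimate of $\epsilon$ is enough. For reversible chains, $\delta=\sqrt H\epsilon$ gives at most $3\sqrt H\epsilon$.

The fixed point need not be computed exactly. By Lemmas 3.1 and 3.3(a), using $f$ in place of $\widehat Q$ adds at most $2H\|f-\widehat Q\|$ to the bound.

## 6 Learning from Trajectories

We now obtain order $\sqrt H\epsilon$ on every chain. A single player could compare candidate policies by simulating them. In a game this is not enough, because the opponent's best response may use information that the features omit. We therefore test candidate value functions.

The tests are pairwise, as in minimum distance estimation (Yatracos, 1985) and the value function tournament of Xie and Jiang (2021). When one candidate rises well above another, we add up its TD errors until the two are close again. These intervals are formed as in Doob's upcrossing argument.

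Let $\mathcal F$ be any class of functions on $\mathcal S$, linear or not, containing some $g^*$ with $\|g^*-Q^*\|\le\epsilon$. Put $\beta=\sqrt H\epsilon>0$. A *test* of $f\in\mathcal F$ consists of a rival $g\in\mathcal F$, a sign $\omega=\pm1$ and a scale $b\in\{\beta,2\beta,4\beta,\dots\}$. With $u=\omega(f-g)$ and $\tau_0=-1$, define for $j\ge1$
$$\sigma_j=\inf\{t>\tau_{j-1}:u(X_t)\ge7b\},\qquad\tau_j=\inf\{t>\sigma_j:u(X_t)\le2b\}.$$
The closed intervals $[\sigma_j,\tau_j]$ are disjoint. Terms indexed by an infinite time are taken to be zero. Let
$$A(f;g,\omega,b)=\mathbb E\sum_j\Big[-\omega\sum_{\sigma_j\le t<\tau_j}\gamma^td_t(f-\omega b)\;-\;2b\gamma^{\sigma_j}\Big],$$
and define the *score* of $f$ by
$$Z(f)=\sup_{g,\omega,b}\ b\,A(f;g,\omega,b).$$
For a linear architecture, the score is determined by $\gamma$, $\epsilon$ and the law of the observed trajectory.

We first rewrite $A$ in terms of errors. For a given test, let
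$$e=\omega(f-Q^*)-b,\qquad y=\omega\big(G(f-\omega b)-GQ^*\big),\qquad\zeta=(|g^*-Q^*|-b)_+ .$$
A subscript $t$ on these functions, or on $u$, denotes evaluation at $X_t$. By Lemma 3.1, both $y$ and $e-y$ lie between $0$ and $e$, and
$$\omega\big(d_t(Q^*)-d_t(f-\omega b)\big)=e_t-\gamma(e_{t+1}-y_{t+1}).$$
Given $X_0,\dots,X_t$, we know whether $t$ lies in some $[\sigma_j,\tau_j)$, and $d_t(Q^*)$ has mean zero. Telescoping over each interval therefore gives
$$A=\mathbb E\sum_j\Big[\gamma^{\sigma_j}(e_{\sigma_j}-2b)+\sum_{\sigma_j<t<\tau_j}\gamma^ty_t-\gamma^{\tau_j}(e_{\tau_j}-y_{\tau_j})\Big].\tag{3}$$
Finally, the inequality $(r-b)_+\le r^2/(4b)$ gives
$$\mathbb E\sum_t\gamma^t\zeta_t\le\frac{\beta^2}{4b}.\tag{4}$$

**Lemma 6.1** *$Z(g^*)\le\beta^2/4$.*

**Proof:** For $f=g^*$ and any test, $-2b-\zeta\le e\le\zeta$. Hence $y\le\zeta$ and $-(e-y)\le2b+\zeta$. Since $\gamma^{\tau_j}\le\gamma^{\sigma_j}$, the $j$th bracket in Eq. (3) is at most $\sum_{\sigma_j\le t\le\tau_j}\gamma^t\zeta_t$. Now apply Eq. (4). ∎

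**Lemma 6.2** *If $Z(f)\le3\beta^2/4$, then every test of $f$ with rival $g^*$ satisfies*
$$\mathbb E\sum_j\Big[\gamma^{\sigma_j}(u_{\sigma_j}-6b)+\sum_{\sigma_j<t<\tau_j}\gamma^t(y_t)_+\Big]\le\frac{\beta^2}{b}.$$

**Proof:** With rival $g^*$ we have $u-2b-\zeta\le e\le u+\zeta$. We bound the three kinds of terms in Eq. (3).

- At $\sigma_j$, we have $e-2b\ge u-4b-\zeta$.
- Strictly inside an interval, $u>2b$. Thus $e\ge-\zeta$, and so $y\ge y_+-\zeta$.
- At $\tau_j$, we have $u\le2b$. Thus $e-y\le e_+\le2b+\zeta$.

Using $\gamma^{\tau_j}\le\gamma^{\sigma_j}$ and Eq. (4), the expectation in the lemma is at most $A+\beta^2/(4b)\le\beta^2/b$. ∎

**Theorem 6.3** *Some $f\in\mathcal F$ has $Z(f)\le3\beta^2/4$. For any such $f$, every minimax policy $\pi$ for $f-8\beta$ satisfies*
$$L(\pi)\le32\sqrt H\,\epsilon .$$

**Proof:** Existence follows from Lemma 6.1. We bound the two terms of Lemma 3.2.

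*Overestimates.* Use the test $(g^*,+1,\beta)$, and let $\tilde y=(G(f-8\beta)-GQ^*)_+$. Lemma 3.1 gives
$$\tilde y\le y_+\qquad\text{and}\qquad\tilde y\le(f-8\beta-Q^*)_+\le(u-7\beta)_++\zeta .$$
Use the first bound when $\sigma_j<t<\tau_j$ for some $j$, and the second at all other times. At those other times, $u_t<7\beta$ unless $t$ is one of the $\sigma_j$. Lemma 6.2 and Eq. (4) then give
$$H\rho\tilde y=\mathbb E\sum_t\gamma^t\tilde y(X_t)\le\beta+\beta/4 .$$

*Underestimates.* Use the tests $(g^*,-1,b)$ at all scales, so that $u=g^*-f$. Let $\sigma(b)$ be the first time that $u_t\ge7b$. All terms in Lemma 6.2 are nonnegative, and the first is at least $b\gamma^{\sigma(b)}$. Consequently
$$N\big(\mathbf 1\{u\ge7b\}\big)=\mathbb E\gamma^{\sigma(b)}\le\beta^2/b^2 .$$
Summing over scales, we have $u\le7\beta+\sum_b7b\,\mathbf 1\{u\ge7b\}$ at every state. Therefore
$$N(u)\le7\beta+7\beta^2\sum_b\frac1b=21\beta .$$
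Lemma 3.3(a) gives $N(Q^*-g^*)\le\beta$, so $N(Q^*-f+8\beta)\le30\beta$. The two bounds add up to less than $32\beta$. ∎

The gap between $\beta^2/4$ and $3\beta^2/4$ leaves room for sampling error.

**Corollary 6.4** *Let $\mathcal F$ be finite, and let $M$ bound $\epsilon$, $|R_c|$, $|R_h|$ and $|f|$ for all $f\in\mathcal F$. A policy with loss at most $32\sqrt H\epsilon$ can be found with probability at least $1-\alpha$ from*
$$O\Big(\frac{M^4}{\epsilon^4}\log\frac{2|\mathcal F|M}{\epsilon\alpha}\Big)$$
*independent stationary trajectories of $\lceil H\ln(56M^2/\epsilon^2)\rceil$ transitions each.*

**Proof:** If $b>M$, no interval opens and $A=0$. This leaves at most $2|\mathcal F|^2(1+\log_2(M/\epsilon))$ quantities to estimate. For each of them $|d_t(f-\omega b)|\le5M$. Thus $bA=\mathbb E\sum_t\gamma^tY_t$, where $|Y_t|\le7M^2$ and $Y_t$ depends only on $X_0,\dots,X_{t+1}$.

Truncation at the stated length changes the sum by at most $\beta^2/8$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all sample means are within a further $\beta^2/8$. The minimizer of the estimated score then has true score at most $Z(g^*)+\beta^2/2\le3\beta^2/4$. ∎

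For a linear architecture with a good fit bounded by $M$, one can apply the corollary, with $2\epsilon$ in place of $\epsilon$, to a max-norm $\epsilon$-net of size at most $(3M/\epsilon)^k$. The number of trajectories is then linear in $k$, although searching the net takes exponential time.

## 7 Lower Bounds

We now show that none of the three exponents can be reduced in the model of Section 4.

**Theorem 7.1** *There is an absolute constant $c>0$ such that, for all sufficiently large $H$:*

*(a) no trajectory method has factor below $cH^{1/2}$, even on reversible chains;*

*(b) no transition method has factor below $cH^{3/4}$;*

*(c) no uninformed trajectory method has factor below $cH$.*

Each part is proved in its own subsection. Unless stated otherwise, $R_c=0$ at a state and the game cannot end there.

### 7.1 A Hidden Sign

Let $H\ge2$. The states are $0$, $c_\pm$ and $e_\pm$. From $0$ the chain moves to each of $c_\pm$ with probability $1/(2H)$, and otherwise stays. From $c_\pm$ it moves to $0$ or $e_\pm$ with equal probability. From $e_\pm$ it moves to $c_\pm$. This chain is reversible, with $\rho(0)=1/(1+3/H)\ge2/5$ and $\rho(c_\pm)=\rho(0)/H$.

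At $c_\pm$ the agent may end the game with payoff $0$. At $e_\pm$ the game ends with payoff $\pm1$. The features are the indicators of $\{0\}$, $\{c_+,c_-\}$, $\{e_+\}$ and $\{e_-\}$. Since $Q^*(c_\pm)=\gamma(V^*(0)\pm1)/2$, the choice $\epsilon=H^{-1/2}$ is valid.

Exchanging the signs negates the return and leaves unchanged everything the agent sees before reaching $e_\pm$. Every policy based on observations therefore has expected return $0$. An agent who sees the state can continue at $c_+$ and stop at $c_-$, so
$$V^*(0)\ge\frac{\gamma}{1+\gamma}\cdot\frac\gamma4\ge\frac1{24}.$$
As $V^*(c_\pm)\ge0$ and the values at $e_\pm$ cancel, the loss is at least $1/60=\sqrt H\epsilon/60$. ∎

### 7.2 An Insurance Game

In this game, single transitions cannot reveal at which of many states the continuation value is high. The agent must either pay to protect itself at most of these states or risk being forced out at the valuable one.

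**The chain.** Let $H\ge576$, $m=\lfloor\sqrt H/6\rfloor\ge4$ and $\theta=1/(100m)$. The chain crosses $2m$ *hills* in order. On each hill it ascends through levels $1,\dots,m$, visits a *summit*, and descends through levels $m,\dots,1$. Crossing a level takes three steps: an entry state, a coin state with $R_c=\pm1$, and an exit state.

After the last hill comes a final state, where the game ends with payoff $0$. From there the chain stays or restarts with equal probability. The hills occupy $n=2m(6m+1)\le H/2$ positions, each of stationary probability $1/(n+2)$, and $\gamma^n\ge1/2$.

There is one game for each $i\in\{m+1,\dots,2m\}$. Coins are independent. In game $i$, those on hill $i$ have mean $-\theta$ on the ascent and $+\theta$ on the descent. All other coins are fair.

The *label* of a state records everything about it except whether it lies on the ascent or the descent. The features are the indicators of the labels. Transitions into or out of a coin state stay within one level, so the two biases cancel in the law of a pair of consecutive labels. A transition method thus receives the same data in all $m$ games.

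**The summits.** At a summit the agent may *insure*, and the opponent may *exit* or *wait*. If the agent insures, the game ends with probability $\theta$ and payoff $-1$, whatever the opponent does. If it does not insure, exiting ends the game with payoff $0$ and waiting continues it. Hence
$$h(q)=\max\big(\min(q,0),\,(1-\theta)q-\theta\big),$$
and $h(q)=q$ for $q\in[-1,0]$.

**The approximation error.** We compute $W=Q^*-R_c$ in game $i$ by backward induction. On hills after $i$, $W=0$. On hill $i$, discounting over at most $3m$ steps changes a sum of absolute size at most $m\theta$ by at most $3m^2\theta/H\le\theta/12$. This gives the following.

- On the descent at level $j$, either $j-1$ or $j$ biased coins lie ahead, so $W\in[(j-2)\theta,j\theta]$.
- At the summit, $Q^*\in[(m-\frac1{12})\theta,m\theta]$, so $V^*\in[(m-1.1)\theta,(m-1)\theta]$.
- On the ascent, with $l$ coins ahead before the summit, $W\in[(m-l-1.2)\theta,(m-l-0.9)\theta]$. At level $j$, $m-l$ is $j-1$ or $j$.

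Thus $W\in[(j-3)\theta,j\theta]$ at level $j$ on both sides of hill $i$. At the first state of that hill, $W$ takes a value $W_0\in[-2\theta,0]$. On earlier hills $W=\gamma^dW_0$, where $d$ is the distance to that state. Two states with the same label there are at most $6m$ steps apart, so their values differ by at most $12m\theta/H\le\theta/(3m)$.

Hill $i$ has probability at most $1/(2m)$. Fitting each label by a midpoint gives
$$\|Q^*-\Pi Q^*\|^2\le\frac{(3\theta/2)^2}{2m}+\Big(\frac\theta{6m}\Big)^2\le\frac{2\theta^2}m .$$
We give the method $\epsilon=\theta\sqrt{2/m}$. It then outputs the same policy $\pi$ in every game.

**The loss.** In game $i$, let the opponent exit at summit $i$ and wait elsewhere. Insuring at any other summit contributes $\theta(1+Q^*)\ge\theta(1-2\theta)$ to Eq. (1), before discounting. Failing to insure at summit $i$ contributes at least $(m-2)\theta$. All other terms vanish.

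Condition on starting in the first $m$ hills, which has probability at least $1/3$. Consider a reference run of $\pi$ from such a start in which all coins are fair, the opponent always waits, and insurance never ends the game. Let $p_j$ be the probability of insuring at summit $j>m$ in this run. Game $i$ can be coupled with the reference run, up to and including the agent's move at summit $i$, with failure probability at most $m\theta/2+2m\theta<1/4$.

If some $p_i\le1/2$, then in game $i$ the agent reaches summit $i$ and does not insure with conditional probability at least $1/4$. Its loss is at least
$$\tfrac13\cdot\tfrac12\cdot\tfrac14\,(m-2)\theta\ge m\theta/48 .$$
Otherwise, in game $2m$ it insures at each of the summits $m+1,\dots,2m-1$ with conditional probability at least $1/4$. Its loss is at least
$$\tfrac13\cdot\tfrac12\cdot\tfrac14\,(m-1)\theta(1-2\theta)\ge m\theta/48 .$$
Since $m\theta=m^{3/2}\epsilon/\sqrt2$ and $m\ge\sqrt H/12$, part (b) follows. ∎

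### 7.3 An Opponent with Advance Information

Following a device used by Amortila et al. (2023), we pair a game that the features represent exactly with one that produces the same data.

Choose an odd $n\in[H/8,H/4]$ and let $\theta=1/\sqrt n$. The chain passes through $n$ rounds, followed by a final state as in Section 7.2. Round $t$ consists of a decision state and then a coin state with $R_c=\xi_t\in\{\pm1\}$. Each of these $2n$ positions has probability $1/(2n+2)$, and $\gamma^{2n}\ge1/2$.

At a decision state either player may end the game. The payoff is $-\theta$ if the agent exits, and $0$ if only the opponent does. Thus $h(q)=\max(-\theta,\min(q,0))\in[-\theta,0]$. The only feature is $\phi=R_c$.

In the first game the coins are independent and fair. Then $Q^*=R_c$, so every $\epsilon>0$ is valid, and an uninformed method with a finite factor must have zero loss. By Eq. (1), its policy almost surely never exits as long as the opponent has waited.

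In the second game, a fair sign $B$ is drawn at each restart. The coins are generated one at a time from the uniform distribution on sequences with majority $B$. The state records the position, $B$ and the coins so far. Averaged over $B$, the coins are again independent and fair. The observed process has the same law as before, so the method outputs the same policy.

Let $\mu_t=\mathbb E[\xi_t\mid B,\xi_1,\dots,\xi_{t-1}]$. The coins have entropy $(n-1)\ln2$ given $B$, and a sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. Hence $\sum_t\mathbb E\mu_t^2\le2\ln2$. The function $Q^*-R_c$ is within $\theta$ of $\gamma\mu_t$ at the decision state of round $t$, and within $\theta$ of zero elsewhere. Therefore
$$\|Q^*-\Pi Q^*\|\le\theta+\sqrt{\frac{2\ln2}{2n+2}}\le\frac2{\sqrt n}.$$

Let the opponent exit at its first opportunity if $B=1$, and never if $B=-1$. The reward at the initial state has mean zero, and later coins are collected exactly when $B=-1$. For $S=\sum_t\xi_t$, Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}$. By symmetry among the coins,
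$$\mathbb E\big[\xi_t\mathbf 1\{B=-1\}\big]=-\frac{\mathbb E|S|}{2n}\le-\frac1{2\sqrt{3n}} .$$

The initial position is independent of the coins, and on average $n^2/(2n+2)\ge n/4$ coins come after it. Each is discounted by a factor of at least $1/2$, so the expected return is at most $-\sqrt n/28$. On the other hand, $V^*\ge R_c-\theta$ gives $\rho V^*\ge-\theta$. Taking $\epsilon=2/\sqrt n$ shows that the factor is at least $n/56-1/2$, which proves part (c). ∎

## 8 Conclusions and Future Work

For policies that see an opt-out game through linear features, we have determined the worst-case cost of approximation up to absolute constants. The factor is of order $H^{1/2}$ with trajectories, $H^{3/4}$ with transitions, and $H$ when the approximation error is unknown. Linear TD is optimal in the last two settings, with a margin in one and without a margin in the other.

Two questions remain. The first is whether the factor $H^{1/2}$ can be attained for general opt-out games in time polynomial in the number of features. Theorem 5.1 shows that the ordinary fixed point attains it on reversible chains. The second is whether the lower bounds persist when states can be told apart but the sample is much smaller than the state space.
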